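# Information-theoretic infeasibility of community detection in higher-order networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with many edge types has many unknown parameters. For the sparse labeled stochastic blockmodel with two symmetric modules, Kawamoto predicted that having to learn them raises the detectability threshold of the expectation–maximization (EM) algorithm. We determine how much of this loss can be removed by an estimator that has unlimited computing time and knows the average degree of each type, but not its strength. For $N$ vertices and $p$ types, we derive an explicit critical value of $p/N$ as a function of the signal strength. Below it, one estimator detects the modules for all parameters of that strength, at any fixed average degree. Above it, none does if the types are equally frequent and the average degree is a sufficiently large constant. The critical value is finite below the EM threshold and infinite above it. For every fixed average degree greater than one, we also give ensembles with $p=O(N)$ whose information-theoretic threshold is exactly the EM threshold.

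---

Imagine that we assemble a friendship network from the reports of informants, and label each edge with the person who reported it. Some informants are reliable, some repeat gossip, and some mistake rivalry for friendship. The labels are valuable because they allow us to weight the edges. However, each label also brings an unknown parameter. If every member of the group is an informant, as in surveys of cognitive social structures [1], there are as many edge types as vertices.

Kawamoto [2] observed that such higher-order networks can be harder to analyze than networks with fewer edge types. He derived a detectability threshold for the EM algorithm with belief propagation (BP), which has to learn the parameters, and found a phase in which discarding edges helps. One would like to know how far a better algorithm could lower this threshold. We answer this question for estimators with no computational restriction, in the worst case over the degrees. The answer depends on the number of edge types per vertex. When it vanishes, the entire loss can be recovered. When it exceeds an explicit constant, none of it can.

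We consider the labeled stochastic blockmodel (SBM) with $N$ vertices and independent uniform module assignments $\sigma_i=\pm1$. Given $\sigma$, the entries $A_{ij}\in\{0,\dots,p\}$, $i<j$, are independent, with
$$
\Pr(A_{ij}=\alpha)=\frac{c_\alpha}{N}\,(1+\theta_\alpha\sigma_i\sigma_j),\qquad \alpha=1,\dots,p, \tag{1}
$$
and $A_{ij}=0$ denotes a non-edge. The average degrees $c_\alpha$ are known, while the strengths $\theta_\alpha\in[-1,1]$ are not. In the notation of Ref. [2], $\theta_\alpha=\Delta c_\alpha/(2c_\alpha)$. The total degree $c=\sum_\alpha c_\alpha$ is fixed, but $p$, $c_\alpha$ and $\theta_\alpha$ may depend on $N$. We write $P_\alpha=c_\alpha/c$ and collect the unknown parameters in the vector $z$ with $z_\alpha=\sqrt{c_\alpha}\,\theta_\alpha$.

For fixed, known parameters, the threshold is
$$
|z|^2=1. \tag{2}
$$
This was conjectured in Ref. [3] and proved in Refs. [4, 5]. The stability analysis of Ref. [2] instead predicts
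$$
(z\cdot w)^2=1 \tag{3}
$$
for the EM algorithm, where the unit vector $w$ is determined by the initial estimate. For the main initialization used there, $w_\alpha=\pm\sqrt{P_\alpha}$. If these signs agree with those of $z$, Eq. (3) reads $\sum_\alpha|\Delta c_\alpha|=2\sqrt c$. We call Eq. (3) the EM threshold. We use it as a benchmark, and our proofs do not assume that the prediction is correct.

Sharp thresholds have since been proved for several multilayer models with a bounded number of layers and given parameters [6]. For a growing number of layers with unknown signs, Lei, Zhang and Zhu [7] located the statistical threshold in order of magnitude and gave evidence for a computational gap. Exact free energies are available for Gaussian models with a specified prior [8, 9]. These results do not give the threshold of a sparse network with arbitrary unknown strengths and extensively many types.

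To state that threshold, let $q=\hat\sigma\cdot\sigma/N$ be the overlap of an estimator $\hat\sigma(A)\in\{\pm1\}^N$, which may be randomized. We call a set $\mathcal Z$ of parameters *detectable* if $\max_{\hat\sigma}\inf_{z\in\mathcal Z}\mathbb E_z\,q^2$ stays bounded away from zero as $N\to\infty$, and *undetectable* if it tends to zero. The two signal strengths in Eqs. (2) and (3) define the sets
$$
\mathcal Z(a,\lambda)=\{z:\ |z_\alpha|\le\sqrt{c_\alpha},\ \ (z\cdot w)^2\ge a,\ \ |z|^2\ge\lambda\},
$$
which we assume to be nonempty. When $a=0$, nothing is known about the direction of $z$. Throughout, $\xi$ denotes standard Gaussian noise of the appropriate dimension. We define
$$
F(r)=\max_{y\ge0}\Big[\mathbb E\log\cosh(ry+\sqrt{ry}\,\xi)-\frac{ry}2-\frac{ry^2}4\Big],\qquad J(\rho)=-\frac{\rho+\log(1-\rho)}2,
$$
and
$$
\gamma_c(a,\lambda)=\sup_{0<\rho<1}\frac{F\big(a+\rho(\lambda-a)\big)}{J(\rho)}. \tag{4}
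$$
The function $F$ vanishes on $[0,1]$, is positive beyond, and has slope in $[0,1/4]$ [8]. Hence, for $\lambda>\max(a,1)$, we have $0<\gamma_c<\infty$ if $a<1$, and $\gamma_c=\infty$ if $a>1$.

**Theorem 1.** *Fix $\lambda>1$, $0\le a<\lambda$ with $a\ne1$, and $\gamma>0$.*

*(i) If $\gamma<\gamma_c(a,\lambda)$ and $p\le\gamma N$, then $\mathcal Z(a,\lambda)$ is detectable for every fixed $c$, all degrees $c_\alpha$ and every unit vector $w$.*

*(ii) If $\gamma>\gamma_c(a,\lambda)$, $p=\lceil\gamma N\rceil$, $c_\alpha=c/p$ and $w_\alpha=\pm p^{-1/2}$, then $\mathcal Z(a,\lambda)$ is undetectable for every sufficiently large fixed $c$.*

We derive the theorem by comparing $A$ with two other kinds of data. In the *Poisson network*, each pair has an independent Poisson number of $\alpha$-edges, with mean given by Eq. (1). The *Gaussian network* consists of the layers
$$
Y^\alpha=z_\alpha S+\xi^\alpha,\qquad S=(\sigma_i\sigma_j/\sqrt N)_{i<j}.
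$$
In the proofs, $\theta$ is drawn from a prior independently of $\sigma$, and $\langle\cdot\rangle$ denotes the posterior average. We write $\sigma'$, $\theta'$, $S'$ for a second, independent posterior sample. We denote by $K$ the Kullback–Leibler divergence of the law of the data from that of pure noise, in which all signals are set to zero.

We use the following standard facts. New data increase $K$ by the mean divergence of their conditional law from noise. Conditioning on side information increases $K$ by the mutual information between the side information and the data. For Gaussian data $X+\xi$, we have $K=\frac12\mathbb E|X|^2-I(X;X+\xi)$, and $I$ is concave in the signal-to-noise ratio. If the data contain a Poisson count of mean $\mu(1+X)$ or an observation $\sqrt\mu X+\xi$, then, respectively [10],
$$
\frac{\partial K}{\partial\mu}=\mathbb E\,h(\langle X\rangle)\qquad\text{or}\qquad\frac{\partial K}{\partial\mu}=\frac12\mathbb E|\langle X\rangle|^2, \tag{5}
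$$
where $h(u)=(1+u)\log(1+u)-u$. By Jensen's inequality, adding data cannot decrease either derivative. Finally, the single layer $\sqrt r\,S+\xi$ has $K/N\to F(r)$ [8]. This convergence is uniform for bounded $r$, because $0\le\partial_rK\le N/4$.

We also need a version of the pinning lemma [11]. Consider hidden variables $Z_s\in[-1,1]$, indexed by sites $s$ that carry a fixed probability distribution. A *pin* reveals a random site $s$ and a random sign with mean $Z_s$. We add $T$ pins to the data, where $T$ is uniform on $\{1,\dots,T_N\}$.

**Lemma 1.** *For independent random sites $s_1,\dots,s_k$,*
$$
\mathbb E\Big|\Big\langle\prod_l Z_{s_l}\Big\rangle-\prod_l\langle Z_{s_l}\rangle\Big|\le k\sqrt{k/T_N}.
$$

*Proof.* Let $V_t$ be the mean posterior variance of $Z_s$ at a random site after $t$ pins. The product of the next $l$ signs has modulus one and, given the hidden variables, mean $Z_{s_1}\cdots Z_{s_l}$. Linear regression on this product gives
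$$
V_t-V_{t+l}\ge\mathbb E\,\mathrm{Cov}_t(Z_s,Z_{s_1}\cdots Z_{s_l})^2,
$$
where $\mathrm{Cov}_t$ is the posterior covariance. The left-hand sides sum over $t$ to at most $l$. The claim follows by separating one factor at a time. ∎

The main step is to show that the Gaussian network is the least favorable one, for every prior. By Eq. (5), this would be immediate if $h(u)\ge u^2/2$. However, $h(u)=u^2/2-u^3/6+\cdots$, so the odd terms have to be eliminated.

We call a sequence of Poisson networks *augmented* if its total degree converges to $c$ and it has the following side information. Each $\sigma_i$ is revealed independently with a fixed probability $\epsilon\in(0,1)$. In addition, there are pins with $T_N\to\infty$ and $T_N=o(N)$. With equal probability, a site is a uniform vertex, with $Z_i=\sigma_i$, or a type drawn from $(P_\alpha)$, with $Z_\alpha=\theta_\alpha$. The types and the prior are arbitrary. Lemma 1 still holds, with an extra factor $2^k$, if we prescribe which sites are vertices and which are types.

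**Lemma 2.** *In an augmented sequence, $\mathbb E f(\langle\theta_\alpha\sigma_i\sigma_j\rangle)\to0$ for every odd continuous $f$, where $i,j$ are uniform vertices and $\alpha$ is drawn from $(P_\alpha)$.*

*Proof.* Let $\nu_N$ be the empirical law of $x_i=\langle\sigma_i\rangle$. Lemma 1 lets us replace $\langle\theta_\alpha\sigma_i\sigma_j\rangle$ with $\langle\theta_\alpha\rangle x_ix_j$. It therefore suffices to show that $\nu_N$ approaches the set of symmetric laws in probability. We use the degradation argument that Yu and Polyanskiy [12] introduced for BP with known parameters.

A mean-zero law $\nu$ on $[-1,1]$ represents the channel that turns a uniform spin $\sigma$ into an output $x$ with law $(1+\sigma x)\nu(dx)$. The posterior mean of the spin is then $x$. We write $\nu\preceq\pi$ for the convex order. By Blackwell's theorem, it means that the channel $\nu$ can be simulated from $\pi$. Let $\pi^\phi$ be the law of $\phi x$ for $x\sim\pi$, and let $\omega$ be uniform on $\{\pm1\}$. For $0\le\phi<1$, define the compact set
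$$
\mathcal C_\phi=\{\nu:\ \pi^\phi\preceq\nu\preceq\pi\ \text{ for some symmetric }\pi\}.
$$
Then $\mathcal C_0$ contains all mean-zero laws. By compactness, $\mathcal C_\phi$ shrinks to the set of symmetric laws as $\phi\to1$.

For any law $\tau$ on $[-1,1]$, consider one BP step. A root spin has a Poisson($c$) number of children. The spin of child $l$ has a known correlation $\vartheta_l\sim\tau$ with the root and is observed through $\nu$. Let $\mathcal B_0\nu$ be the law of the posterior mean of the root. Explicitly, with $x_l\sim\nu$ and $W_\pm=\prod_l(1\pm\vartheta_lx_l)$, it is the law of $(W_+-W_-)/(W_++W_-)$ reweighted by $(W_++W_-)/2$. This formula is continuous in $(c,\tau,\nu)$, even when $\nu$ is not centered. We set $\mathcal B\nu=\epsilon\omega+(1-\epsilon)\mathcal B_0\nu$. Both maps preserve order and symmetry.

The stringy tree lemma (Ref. [13]; Theorem 8 of Ref. [12]) concerns a spin observed through several symmetric channels. It states that one common random flip in front of these channels is less informative, in the order $\preceq$, than independent flips with the same probability. Thus $(\mathcal B_0\pi)^\phi\preceq\mathcal B_0(\pi^\phi)$ for symmetric $\pi$. With $\phi_+=\epsilon+(1-\epsilon)\phi$, we obtain
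$$
\mathcal B(\pi^\phi)\succeq\epsilon\omega+(1-\epsilon)(\mathcal B_0\pi)^\phi\succeq(\mathcal B\pi)^{\phi_+}.
$$
To check the second relation, it suffices to integrate $(|x|-t)_+$ for $t\ge0$. If $t\ge\phi_+$, the right-hand side gives zero. Otherwise, the $\omega$ term of the middle law gains $\epsilon(1-\phi_+)$, and its other term loses at most $(1-\epsilon)(\phi_+-\phi)$, which is the same amount. Consequently,
$$
\mathcal B\,\mathcal C_\phi\subseteq\mathcal C_{\phi_+}\qquad\text{for every }\tau. \tag{6}
$$

Now suppose that $\nu_N$ approaches $\mathcal C_\phi$ in probability for every augmented sequence. This holds for $\phi=0$, since $N^{-1}\sum_i\sigma_i\to0$. We show that it then holds for $\phi_+$, and iteration completes the proof.

Fix $k$. At a cost $o(1)$ in total variation, we may assume that the vertices $1,\dots,k$ receive no pins and have no edges among themselves. Deleting them leaves an augmented network, whose posterior we denote by $\langle\cdot\rangle_-$. Given the hidden variables, the deleted edges have the density
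$$
\exp\Big(-\frac1N\sum_\alpha c_\alpha\theta_\alpha\sum_{i\le k}\sigma_i\sum_{j>k}\sigma_j\Big)\prod_{\text{deleted }(i,j,\alpha)}(1+\sigma_i\theta_\alpha\sigma_j)
$$
relative to pure noise. The exponential is bounded and tends to one in probability. Under pure noise, the number of deleted edges is Poisson with bounded mean, and their endpoints $j>k$ and types $\alpha$ are independent random sites. We expand the product and apply Lemma 1 and dominated convergence. The density given $\sigma_1,\dots,\sigma_k$ and the remaining network is then within $o(1)$ in $L^1$ of
$$
\prod_{\text{deleted }(i,j,\alpha)}\big(1+\sigma_i\langle\theta_\alpha\rangle_-\langle\sigma_j\rangle_-\big).
$$
Together with the possible revelation of each $\sigma_i$, this describes $k$ independent BP steps. Here, $\tau$ is the law of $\langle\theta_\alpha\rangle_-$ at a random type, and $\nu$ is the empirical law of $\langle\sigma_j\rangle_-$.

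An $o(1)$ change of a joint density in $L^1$ changes posterior means by $o(1)$ in probability. By continuity and Eq. (6), every limit law of $(x_1,\dots,x_k)$ is therefore a mixture of product laws $\nu^{\otimes k}$ with $\nu\in\mathcal C_{\phi_+}$. The empirical law of $k$ independent samples from $\nu$ is close to $\nu$ for large $k$. By exchangeability, the empirical law of $x_1,\dots,x_k$ is also close to $\nu_N$, uniformly in $N$. Letting $N\to\infty$ and then $k\to\infty$ proves the claim for $\phi_+$. ∎

**Lemma 3.** *For fixed $c$, we have $K_{\rm Poisson}\ge K_{\rm Gauss}-o(N)$, uniformly over $p$, the degrees $c_\alpha$ and the prior.*

*Proof.* For $0\le t\le1/2$, split each type $\alpha$ into one of degree $(1-t)c_\alpha$ and strength $\theta_\alpha$, and one of degree $tc_\alpha$ and strength $-\theta_\alpha$. We augment this network. A pin of $-\theta_\alpha$ is equivalent to a pin of $\theta_\alpha$, so the side information does not depend on $t$. Let $K_t$ be the divergence conditioned on the side information. With $u=\langle\theta_\alpha\sigma_i\sigma_j\rangle$, Eq. (5) and Lemma 2 give
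$$
\frac{dK_t}{dt}=\sum_{i<j}\sum_\alpha\frac{c_\alpha}N\,\mathbb E\,[h(-u)-h(u)]=o(N).
$$
The estimate is uniform because Lemma 2 applies to arbitrary sequences. The side information changes $K$ by at most $(\epsilon N+T_N)\log2$, and $\epsilon$ is arbitrary. Thus, without side information, the divergences at $t=0$ and $t=1/2$ differ by $o(N)$.

At $t=1/2$, multiply all Poisson means by $s\in[0,1]$ and add the Gaussian layers $\sqrt{1-s}\,z_\alpha S+\xi^\alpha$. Then
$$
\frac{dK}{ds}=\sum_{i<j}\sum_\alpha\frac{c_\alpha}{2N}\,\mathbb E\,[h(u)+h(-u)-u^2]\ge0,
$$
since $h(u)+h(-u)=\sum_{n\ge1}u^{2n}/[n(2n-1)]$. ∎

Next, we evaluate the Gaussian network. Let $p/N\to\gamma>0$ and, for any $a,b\ge0$, take
$$
z_\alpha=(\sqrt a+\sqrt b\,g_\alpha)/\sqrt p, \tag{7}
$$
where the $g_\alpha$ are independent copies of a variable $g$ with mean zero and variance one. Let $K(n,r)$ be the divergence of the first $n$ layers together with an extra layer $\sqrt r\,S+\xi$. The free energies of such tensor models are known in general through a Hamilton–Jacobi equation [9]. We prove the two bounds that we need directly, using a discrete form of that equation.

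**Lemma 4.** *If $g$ is Gaussian, then for each $\rho\in[0,1)$, uniformly for bounded $a$ and $b$,*
$$
K(p,0)\ge N\,[F(a+\rho b)-\gamma J(\rho)]-o(N). \tag{8}
$$
*For fixed $a\ge0$ and $b,\eta>0$, there is a bounded $g$ such that, for each fixed $r$,*
$$
K(p,r)\le N\sup_{0\le\rho<1}[F(r+a+\eta+\rho b)-\gamma J(\rho)]+o(N). \tag{9}
$$

*Proof.* We write $\bar S=\langle S\rangle$, so that $\partial_rK=\frac12\mathbb E|\bar S|^2$, and
$$
\psi(s)=\frac{s-\log(1+s)}2=\max_{0\le\rho<1}\Big[\frac{\rho s}2-J(\rho)\Big].
$$
Given the earlier data, the component of $Y^{n+1}$ along $\bar S$ has mean $\sqrt{a/p}\,|\bar S|$ and variance at least $1+b|\bar S|^2/p$. Because the Gaussian law maximizes entropy at given variance, the divergence of this component is at least $a|\bar S|^2/(2p)+\psi(b|\bar S|^2/p)$. With $d=(a+\rho b)/p$, we obtain
$$
K(n+1,r)\ge K(n,r)+d\,\partial_rK(n,r)-J(\rho).
$$
The average $\tilde K(n,r)$ of $K(n,\cdot)$ over $[r,r+N^{-1/2}]$ satisfies the same inequality. It differs from $K$ by $O(\sqrt N)$, and its second derivative in $r$ is $O(N^{3/2})$. Hence
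$$
\tilde K(n+1,r)\ge\tilde K(n,r+d)-J(\rho)-O(N^{-1/2}),
$$
and $p$ iterations give Eq. (8).

For Eq. (9), let $g$ be the normalized sum of $M$ uniform signs, and let $\psi_g(s)$ be the divergence of $\sqrt s\,g+\xi$. For large $M$,
$$
\psi_g(s)\le\psi(s)+\frac{\eta s}{2b}\qquad(0\le s\le b/\gamma).
$$
Near zero, this follows from $\psi_g(s)\le\log\mathbb Ee^{sg_1g_2}\le-\frac12\log(1-s^2)$, which holds for all $M$. Away from zero, it follows from the central limit theorem, the lower semicontinuity of mutual information and the bound $0\le\psi_g'\le1/2$. For $0\le u\le N/2$, the divergence of the scalar $z_\alpha\sqrt u+\xi$ thus satisfies
$$
G(u)\equiv\frac{au}{2p}+\psi_g\Big(\frac{bu}p\Big)\le\max_\rho\Big[\frac{(a+\eta+\rho b)u}{2p}-J(\rho)\Big]. \tag{10}
$$
Fix $\delta>0$ and set $u=2[K(n,r+\delta)-K(n,r)]/\delta\in[0,N/2]$. We claim that, uniformly for $n<p$ and $r\le\sqrt N$,
$$
K(n+1,r)-K(n,r)\le G(u)+o(1). \tag{11}
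$$

First, we show that the log-likelihood ratio $\ell$ of the data concentrates around its mean $K(n,r)$. Split the extra layer into $\lceil rN\rceil$ independent layers with signal-to-noise ratio at most $1/N$, which leaves $\ell$ unchanged. Every layer now has amplitude $O(N^{-1/2})$. The contribution $\Delta$ to $\ell$ of one layer, given the others, satisfies $\mathbb Ee^{-\Delta}=1$ and $\mathbb Ee^{\Delta}=O(1)$, so $\mathbb E\Delta^2=O(1)$. The layers are independent given $\sigma$, and the law of $\ell$ does not depend on $\sigma$ by gauge symmetry. The Efron–Stein inequality gives $\mathrm{Var}\,\ell=O(N^{3/2})$. The same holds after adding a layer $Y^+=\sqrt\delta\,S+\xi$. The conditional likelihood ratio $L^+$ of $Y^+$ therefore obeys $\log L^+=\delta u/2+o(N)$ in probability.

Second, we add vertex pins with $T_N=\lfloor\sqrt N\rfloor$ to the data defining $K(n,r)$, and include them in $\langle\cdot\rangle$ and $\bar S$. Lemma 1 with $k\le4$ shows that $S\cdot S'-|\bar S|^2$ is $o(N)$ in $L^2$. Averaging over $S'$ gives the same for $S\cdot\bar S-|\bar S|^2$. Thus
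$$
\mathcal E=\exp\big(\sqrt\delta\,\bar S\cdot Y^+-\delta|\bar S|^2/2\big)
$$
has logarithm $\delta|\bar S|^2/2+o(N)$ in probability. If $\mathcal E$ is computed with any prescribed values of the pinned signs, it has conditional mean one under pure noise, so its ratio to $L^+$ has mean one under the true law. Summing over these values gives $\mathbb E[\mathcal E/L^+]\le2^{T_N}$. Markov's inequality now yields
$$
|\bar S|^2\le u+o(N)\quad\text{in probability}. \tag{12}
$$

Third, let $L$ be the likelihood ratio of $Y^{n+1}$ given the data and the pins. Let $\bar L$ be the same ratio with $S$ replaced by $\bar S$, and let $\mathbb E_0$ average the new layer under pure noise. The left-hand side of Eq. (11) is at most $\mathbb E\,\mathbb E_0[L\log L]$, while $\mathbb E_0[\bar L\log\bar L]=G(|\bar S|^2)$. With $\chi(v)=\mathbb Ee^{z_1z_2v}$, we have
$$
\mathbb E_0(L-\bar L)^2=\big\langle\chi(S\cdot S')-2\chi(S\cdot\bar S)+\chi(|\bar S|^2)\big\rangle .
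$$
This tends to zero in mean, because $\chi'(v)=O(1/N)$ for $|v|\le N$. By convexity, $L\log L-\bar L\log\bar L\le(L-\bar L)(1+\log L)$. Moreover, $\mathbb E_0(\log L)^2=O(1)$, since $\mathbb E_0L=1$ and Jensen's inequality gives $\mathbb E_0L^{-1}=O(1)$. The increment is therefore at most $\mathbb E\,G(|\bar S|^2)+o(1)$. As $G$ is nondecreasing with slope $O(1/N)$, Eq. (12) implies Eq. (11).

Let $\rho=\rho(n,r)$ attain the maximum in Eq. (10), and let $\zeta=(a+\eta+\rho b)/(p\delta)$, which is less than one for large $N$. Equations (10) and (11) give
$$
K(n+1,r)\le(1-\zeta)K(n,r)+\zeta K(n,r+\delta)-J(\rho)+o(1).
$$
We iterate this from $n=p-1$ down to $0$, regarding $r$ as a Markov chain that jumps by $\delta$ with probability $\zeta$. The chain exceeds $\sqrt N$ with probability $O(N^{-1/2})$, and the error per step is $O(1)$ even then. Let $\bar\rho$ be the average of $\rho$ along the trajectory. By the convexity of $J$,
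$$
K(p,r)\le\mathbb E\,[K(0,r_{\rm end})-pJ(\bar\rho)]+o(N).
$$
The endpoint $r_{\rm end}$ equals $r+a+\eta+\bar\rho b$ plus a martingale of variance $O(\delta)$. Letting $N\to\infty$ and then $\delta\to0$ gives Eq. (9). ∎

With these estimates, we can establish both sides of Eq. (4).

*Proof of Theorem 1(i).* Choose $\rho$ such that $\beta=F(a+\rho(\lambda-a))-\gamma J(\rho)>0$. Take any prior on $\mathcal Z(a,\lambda)$. All estimates below are uniform in this prior.

In the Gaussian network, we may append pure-noise layers so that $p=\lfloor\gamma N\rfloor$. Its divergence is convex in the prior and invariant under orthogonal transformations of $z$. As in the classical Hunt–Stein argument, averaging over the transformations that fix $w$ cannot increase it. We may therefore assume that $z=tw+sv$, where $v$ is an independent uniform unit vector orthogonal to $w$, $t^2\ge a$ and $\lambda\le t^2+s^2\le c$.

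Round $t$ and $s$ away from zero to multiples of $1/N$, and replace $v$ with a standard Gaussian vector divided by $\sqrt p$. The resulting vector $\tilde z$ can be coupled to $z$ with $\mathbb E|z-\tilde z|^2=O(1/N)$. For the signals $X=z\otimes S$ and $\tilde X=\tilde z\otimes S$, splitting the noise into parts of variance $1-\epsilon$ and $\epsilon$ gives
$$
I(X;X+\xi)\le\frac{I(\tilde X;\tilde X+\xi)}{1-\epsilon}+\frac{\mathbb E|X-\tilde X|^2}{2\epsilon}.
$$
With $\epsilon=N^{-1/2}$, we see that the replacement increases $K$ by at most $O(\sqrt N)$. Conditioning on the rounded pair $(t,s)$ increases it by $O(\log N)$. After a rotation, we have the prior (7) with Gaussian $g$ and parameters $(t^2,s^2)$. Since $t^2+\rho s^2\ge a+\rho(\lambda-a)$, Eq. (8) and Lemma 3 give $K_{\rm Poisson}\ge\beta N-o(N)$ for the original prior.

On the other hand, integrating Eq. (5) and using $h(u)\le u^2$, we find
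$$
K_{\rm Poisson}\le\sum_\alpha\frac{c_\alpha}{2N}\,\mathbb E\big\langle\theta_\alpha\theta'_\alpha(\sigma\cdot\sigma')^2\big\rangle\le\frac{c}{2N}\,\mathbb E\big\langle(\sigma\cdot\sigma')^2\big\rangle .
$$
Thus a posterior sample achieves $\mathbb Eq^2\ge2\beta/c-o(1)$ on the Poisson network.

To apply this estimator to $A$, add to each edge of $A$ a Poisson($c/N$) number of parallel edges, with types drawn from $(P_\alpha)$. For fixed $\sigma$ and $\theta$, consider the ordered list of types on one pair. The ratio of its Poisson probability to its simulated probability is $1+O(1/N)$ for lists of length at most one. For length $n\ge2$, which has simulated probability at most $2(c/N)^n$, the ratio is at most $2^n$. Its second moment is therefore $1+O(N^{-2})$, and the likelihood ratio of the whole network has bounded second moment. By the Cauchy–Schwarz inequality, the estimator applied to the simulated network still has $\mathbb Eq^2$ bounded away from zero.

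This bound holds for every prior. The randomized estimators form a compact convex polytope, and $\mathbb Eq^2$ is bilinear in the estimator and the prior. The minimax theorem therefore gives one estimator that satisfies the bound for all $z\in\mathcal Z(a,\lambda)$. ∎

*Proof of Theorem 1(ii).* Here $a<1$. For some $\epsilon>0$,
$$
F\big(4\epsilon+a+\rho(\lambda-a)\big)\le\gamma J(\rho)\qquad\text{for all }\rho\in[0,1).
$$
Indeed, the left-hand side vanishes for small $\rho$ and $\epsilon$, and for the other values of $\rho$ it is at most $\gamma_cJ(\rho)+\epsilon$.

Take the prior (7) with parameters $(a+\epsilon,\lambda-a+\epsilon)$ and the bounded $g$ that Lemma 4 provides for $\eta=\epsilon$. Multiply each $z_\alpha$ by the sign of $w_\alpha$, which does not affect $K$. Equation (9) gives $K(p,\epsilon)=o(N)$. By Eq. (5), $K(p,\epsilon)\ge\frac\epsilon2\mathbb E|\bar S|^2$, where $\bar S$ is evaluated at $r=0$. Hence $\mathbb E\langle\sigma_1\sigma_2\rangle^2\to0$ in the Gaussian network.

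Choose $\kappa<1$ so close to one that $(\kappa z\cdot w)^2\ge a$ and $|\kappa z|^2\ge\lambda$ with probability tending to one. We generate $A$ with parameter $\kappa z$. Its strengths are bounded by $B/\sqrt c$, with $B$ independent of $c$, and we take $c$ so large that $1-B/\sqrt c>\kappa^2$.

With $\mu=c/(pN)$, encode each pair by the vector
$$
U_{ij}=\big((\mathbf 1\{A_{ij}=\alpha\}-\mu)/\sqrt\mu\big)_{\alpha=1}^p .
$$
Given the hidden variables, $U_{ij}$ has the same mean as $\kappa(Y^\alpha_{ij})_{\alpha=1}^p$. Its covariance matrix is at least $(1-2c/N)(1-B/\sqrt c)$ times the identity, and this factor exceeds $\kappa^2$ for large $N$. Every function $f(A)$ can be written as a polynomial that is affine in each $U_{ij}$. Replacing these vectors with their Gaussian counterparts, one at a time, therefore cannot increase $\mathbb E(f-\sigma_1\sigma_2)^2$. This comparison is in the spirit of the $\chi^2$ bounds of Ref. [14].

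It follows that $\mathbb E\langle\sigma_1\sigma_2\rangle^2\to0$ also given $A$. Under our prior, every estimator satisfies
$$
\mathbb Eq^2\le N^{-1}+\mathbb E|\langle\sigma_1\sigma_2\rangle|, \tag{13}
$$
which tends to zero. Since the prior lies in $\mathcal Z(a,\lambda)$ with probability tending to one, this set is undetectable. ∎

We can now read off how far the EM threshold can be improved. Because $\gamma_c>0$ for all $\lambda>1$, the known-parameter threshold (2) is attainable without knowing the strengths whenever $p=o(N)$. The expansion $\mathbb E\log\cosh(y+\sqrt y\,\xi)=y/2+y^2/4-y^3/6+O(y^4)$ gives $F(1+x)\sim x^3/12$. For fixed $a<1$, only values with $1-\rho=O(x)$ contribute to $\gamma_c(a,1+x)$, and the choice $1-\rho=x/\log(1/x)$ is asymptotically optimal. Thus $\gamma_c(a,1+x)\sim x^3/[6\log(1/x)]$. For small $\gamma=p/N$, the best threshold that holds for all degrees is therefore
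$$
|z|^2=1+(1+o(1))\,\big(2\gamma\log(1/\gamma)\big)^{1/3}. \tag{14}
$$

Moreover, $F(1+x)=O(x^3)$ and $J(\rho)\ge\rho^2/4$ show that, for $a<1$,
$$
\gamma_c(a,\lambda)\le\gamma_c(1,\lambda)=O\big((\lambda-1)^3\big).
$$
The critical value thus jumps from a finite number to infinity at $a=1$. Once $\gamma>\gamma_c(1,\lambda)$, the set $\mathcal Z(a,\lambda)$ is detectable for every $a>1$, and undetectable for every $a<1$ in the setting of Theorem 1(ii). In this regime, no estimator improves on Eq. (3) uniformly over the degrees.

Theorem 1(ii) requires a large average degree, and its hard instances may mix assortative and disassortative types. If we give up the optimal constant in $p/N$, neither feature is needed for the EM threshold to be exact.

**Theorem 2.** *Fix $c$ and let $c_\alpha=c/p$. Draw the $\theta_\alpha$ independently from a fixed law on $[\theta_-,\theta_+]\subseteq[0,1]$ with mean $m$, where $\theta_-<\theta_+$. Suppose that*
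$$
p\ge\tfrac38\,c^2(\theta_+^2-\theta_-^2)^2N .
$$
*If $cm^2<1$, every estimator has $\mathbb Eq^2\to0$. If $cm^2>1$, the modules can be detected in polynomial time.*

Since $\sum_\alpha|\Delta c_\alpha|\to2cm$, this boundary is exactly $\sum_\alpha|\Delta c_\alpha|=2\sqrt c$.

*Proof.* Suppose that $\delta=1-cm^2>0$, and observe $A$ together with $\sqrt\delta\,S+\xi$. Take two independent prior samples $(\sigma,z)$ and $(\tilde\sigma,\tilde z)$, and let $y=\sigma\cdot\tilde\sigma/N$. In the second moment of the likelihood ratio under pure noise, the entry $A_{ij}$ contributes the factor
$$
1+\frac{z\cdot\tilde z}N\,\sigma_i\sigma_j\tilde\sigma_i\tilde\sigma_j+O(N^{-2}).
$$
The full second moment is therefore at most a constant times $\mathbb E\exp[Ny^2(\delta+z\cdot\tilde z)/2]$. We apply Hoeffding's lemma to the $p$ independent terms of $z\cdot\tilde z$. This bounds the expectation by
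$$
\mathbb E\exp\Big[\frac{Ny^2}2+\frac{c^2(\theta_+^2-\theta_-^2)^2N^2y^4}{32p}\Big]\le\mathbb E\exp\Big[N\Big(\frac{y^2}2+\frac{y^4}{12}\Big)\Big]\le N+1 .
$$
The last step holds because each of the $N+1$ values of $y$ has probability at most $\exp[-N(y^2/2+y^4/12)]$. Thus $K=O(\log N)$. Equation (5) gives $\mathbb E\langle\sigma_1\sigma_2\rangle^2=O(N^{-1}\log N)$ given $A$ alone, and Eq. (13) proves the first claim.

If $cm^2>1$, merge all types. The result is an ordinary SBM with strength $m+O(N^{-1/2})$ in probability. Jointly with $\sigma$, it is contiguous to the SBM with strength $m$, for which polynomial-time detection succeeds with high probability [15]. ∎

For example, take any $c\ge3$ and $p=4N$, and let each strength be $0$ or $\sqrt{3/c}$ with equal probability. If only the relevant types had been collected, merging them would give an ordinary SBM with signal strength $3/2$, which is efficiently detectable. The full network contains all of these edges, and each type occurs about $c/8$ times, which can be made arbitrarily large. Nevertheless, $cm^2=3/4$, so no estimator detects its modules. The observer cannot determine which types to discard.

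The infeasibility identified in Ref. [2] thus becomes information-theoretic when the number of edge types is proportional to the number of vertices. For two symmetric modules, Eq. (4) locates its onset exactly in the worst case over the degrees. At a particular small degree, more types may be tolerable. The estimator of Theorem 1(i) comes from a minimax argument, and we make no claim that it can be computed efficiently.

---

[1] D. Krackhardt, Cognitive social structures, Social Networks **9**, 109 (1987).

[2] T. Kawamoto, Algorithmic infeasibility of community detection in higher-order networks, arXiv:1710.08816.

[3] S. Heimlicher, M. Lelarge, and L. Massoulié, Community detection in the labelled stochastic block model, arXiv:1209.2910.

[4] M. Lelarge, L. Massoulié, and J. Xu, Reconstruction in the labeled stochastic block model, arXiv:1502.03365.

[5] L. Stephan and L. Massoulié, Non-backtracking spectra of weighted inhomogeneous random graphs, arXiv:2004.07408.

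[6] S. Gong, D. Huang, and Z. Li, Fundamental limits of community detection in contextual multi-layer stochastic block models, arXiv:2602.08173, and references therein.

[7] J. Lei, A. R. Zhang, and Z. Zhu, Computational and statistical thresholds in multi-layer stochastic block models, arXiv:2311.07773.

[8] Y. Deshpande, E. Abbe, and A. Montanari, Asymptotic mutual information for the two-groups stochastic block model, arXiv:1507.08685, Theorem 4.3 and Lemmas 3.2 and 3.3.

[9] H.-B. Chen, J.-C. Mourrat, and J. Xia, Statistical inference of finite-rank tensors, arXiv:2104.05360.

[10] D. Guo, S. Shamai, and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005); **54**, 1837 (2008).

[11] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008); A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborová, Adv. Math. **333**, 694 (2018).

[12] Q. Yu and Y. Polyanskiy, Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations, arXiv:2211.15242.

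[13] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, Broadcasting on trees and the Ising model, Ann. Appl. Probab. **10**, 410 (2000).

[14] E. Abbe and E. Boix, An information-percolation bound for spin synchronization on general graphs, arXiv:1806.03227.

[15] L. Massoulié, Community detection thresholds and the weak Ramanujan property, in *Proc. STOC* (2014); E. Mossel, J. Neeman, and A. Sly, A proof of the block model threshold conjecture, arXiv:1311.4115.
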